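# When does instrument noise help? Rounded measurements of fractional processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the roughness parameter $H$ of a fractional Brownian motion from $n$ high-frequency measurements that are first contaminated by noise and then rounded to a fixed resolution. For Gaussian noise of size $\rho\in[0,1]$, we prove that the minimax rate is $\big((\rho\vee n^{-H})^{1-2H}/n\big)^{1/(4H+2)}$. It is attained without knowledge of $\rho$, using one bit per measurement. Thus noise improves the rate polynomially if $H>\frac12$. If $H<\frac12$, which includes Kolmogorov's value $H=\frac13$, we show that no i.i.d. noise of bounded variance improves the rate, whatever its distribution.

## 1 Introduction

Kolmogorov's theory of turbulence predicts that velocity increments over a short time $t$ have variance of order $t^{2/3}$. An instrument used to check this prediction distorts the signal twice: its sensor adds noise, and its converter rounds the result. The two distortions interact. A noiseless instrument reports nothing while the signal stays between two thresholds, whereas a noisy one flickers between neighboring values and so reveals where the signal is. This effect is known as *dithering* [8] or *stochastic resonance* [9]. In this paper, we ask whether someone who wants to measure a scaling exponent should prefer a quiet instrument or a noisy one.

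To make the question precise, let $B^H$ be a standard fractional Brownian motion, take the resolution of the instrument as the unit, and suppose that we observe
$$Y_i=\lfloor X_{i/n}+\rho Z_i\rfloor,\quad i=1,\dots,n,\qquad X=\sigma B^H,\tag{1.1}$$
where $Z$ is white noise.

Without rounding, the problem is well understood. For Gaussian noise, Gloter and Hoffmann [7] and Szymanski [15] found the optimal rate $n^{-1/2}\vee(\rho^2/n)^{1/(4H+2)}$, which can only deteriorate as $\rho$ grows. Efficient estimators are given in [16]. Chen et al. [1] extended the pre-averaging method of [10] to fractional processes with stochastic volatility and non-Gaussian noise, and used it to remove instrument noise from turbulence data. Their application prompted our question.

Rounding has been studied extensively for diffusions, that is, for $H=\frac12$. See [4, 14], and see [10, 12] for noise followed by rounding. For noiseless Gaussian processes, estimation of roughness from level crossings goes back to [5], and related local time approximations are developed in [11, 13]. The Fisher information for a deterministic signal behind a noisy threshold is analyzed in [9]. We know of no earlier result on how noise changes the optimal rate for $H$ in (1.1).

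We determine this dependence for every $H\in(0,1)$ and every Gaussian noise level $\rho\le1$. We also prove a lower bound that holds for all noise distributions of bounded variance. Section 2 introduces the estimator and states the results, and Section 3 evaluates them at the exponents arising in turbulence. The upper bound is proved in Section 4 and the lower bounds in Section 5.

## 2 Main results

**Assumption A.** The observations are given by (1.1), where the $Z_i$ are i.i.d. and independent of $B^H$. The parameter $(H,\sigma,\rho)$ belongs to
$$\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\times[0,1],\qquad 0<H_-<H_+<1,\quad 0<\sigma_-<\sigma_+<\infty.$$
Both $\rho$ and the law of $Z_1$ may depend on $n$.

Define
$$\rho_*=\rho\vee n^{-H},\qquad k_*=(n^H\rho_*)^{\frac2{2H+1}},\qquad N=\frac{n\rho_*}{k_*}=\big(n\rho_*^{2H-1}\big)^{\frac1{2H+1}}.\tag{2.1}$$
Informally, $k_*$ is the window size at which the averaged noise and the increment of the signal are comparable. There are $n/k_*$ windows, but only a fraction $\rho_*$ of them lie close enough to a threshold to be informative. More noise makes the windows longer and the informative fraction larger.

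Our estimator uses only the bits $I_i=\mathbf 1\{Y_i\ge0\}$. Let $\chi(t)=e^{-1/(t(1-t))}$ on $(0,1)$ and $\chi=0$ elsewhere, and put
$$D_m=\frac1n\sum_{i=m+1}^{n-m}\chi(\tfrac in)(I_{i+m}-I_{i-m})^2,\qquad S^k_j=\frac1k\sum_{m=k}^{2k-1}D_{2^jm}^2.$$
To first order, $D_m^2$ is an affine function of $m^{2H}$. The average over $m$ plays the role of pre-averaging. Let $\hat k$ be the smallest $k\in\{1,2,4,\dots\}$ such that
$$k(S_1^k-S_0^k)>S_0^k.\tag{2.2}$$
Writing $S_j=S_j^{\hat k}$, we form the change-of-frequency statistic
$$\widetilde H_n=\frac12\log_2\frac{S_2-S_1}{S_1-S_0}.\tag{2.3}$$

For small and large $H$, we correct its bias. With $K=1+\lfloor1/(4H_-)\rfloor$ and $\iota=\mathbf 1\{H_+\ge\frac34\}$, let
$$P_{\mathsf h}(z)=(z-4)^\iota\prod_{b=0}^K(z-4^{b\mathsf h})=\sum_{j=0}^Jc_j(\mathsf h)z^j.$$
We define $\widehat H_n$ as a solution $\mathsf h\in[0,1]$ of $\sum_jc_j(\mathsf h)S_j=0$ that is closest to $\widetilde H_n$. If any step is undefined, we set $\widehat H_n=\frac12$. When $[H_-,H_+]\subset(\frac14,\frac34)$, the equation is solved by (2.3) itself. The rule (2.2) is in the spirit of the level selection in [7], and $H$-dependent weights are used to cancel bias in [2].

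**Theorem 2.1.** *Grant Assumption A with $Z_1\sim N(0,1)$. Then*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{(H,\sigma,\rho)\in\Theta}\mathbb P\big(N^{1/2}|\widehat H_n-H|>C\big)=0.$$

For the lower bounds, fix $(H,\sigma)\in(H_-,H_+)\times(\sigma_-,\sigma_+)$ and a sequence of noises, which the statistician may know. We call $\epsilon_n$ a *lower rate* if there are $c>0$ and $\sigma_n\to\sigma$ such that the laws of $(Y_i)_{i\le n}$ under $(H,\sigma)$ and $(H+2c\epsilon_n,\sigma_n)$ are eventually within total variation distance $\frac12$. Under one of these two laws, any estimator then errs by at least $c\epsilon_n$ with probability at least $\frac14$.

**Theorem 2.2.** *If $Z_1\sim N(0,1)$, then $N^{-1/2}$ is a lower rate for every sequence $\rho_n\in[0,1]$.*

One might hope to do better with irregular noise, for instance with many small atoms that act as additional thresholds. The next result rules this out.

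**Theorem 2.3.** *For every sequence of noise distributions with $\sup_n\mathbb E[(\rho Z_1)^2]<\infty$, a lower rate is given by*
$$\epsilon_n=\begin{cases}n^{-(1-H)/2}&\text{if }H<\frac12,\\ n^{-1/4}(\log n)^{-2}&\text{if }H=\frac12,\\ n^{-1/(4H+2)}&\text{if }H>\frac12.\end{cases}$$

Together, the three theorems answer our question.

**Corollary 2.4.** *Among i.i.d. noises with bounded second moments, the following holds.*

1. *If $H<\frac12$, the noiseless instrument has the best possible rate. Gaussian noise makes the rate strictly worse as soon as $n^H\rho\to\infty$.*
2. *If $H>\frac12$, Gaussian noise makes the rate strictly better as soon as $n^H\rho\to\infty$. A constant level $\rho>0$ gives the best possible rate.*
3. *If $H=\frac12$, the rate is $n^{-1/4}$ at every Gaussian noise level, and no noise gains more than a factor $(\log n)^2$.*

*Proof.* By (2.1), $N=n^{1-H}(n^H\rho_*)^{(2H-1)/(2H+1)}$. This equals $n^{1-H}$ for $\rho=0$ and is of order $n^{1/(2H+1)}$ for constant $\rho>0$. Now apply Theorems 2.1–2.3. ∎

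**Remark 2.5.** In (1.1), the signal starts at a threshold. This makes the comparison fair, since otherwise a noiseless instrument returns a constant sequence with positive probability. We treat constant $\sigma$ and $\rho$ and no drift, as in the simulation model of [1]. We do not know whether the logarithm in Theorem 2.3 is necessary.

## 3 Implications for turbulence measurements

The table lists optimal rates at the Kolmogorov exponent, at the two Bolgiano–Obukhov exponents of stratified turbulence, and at two reference values.

| $H$ | Regime | No noise | Constant Gaussian noise |
|---|---|---|---|
| $1/5$ | stratified, temperature | $n^{-2/5}$ | $n^{-5/14}$ |
| $1/3$ | Kolmogorov | $n^{-1/3}$ | $n^{-3/10}$ |
| $1/2$ | Brownian | $n^{-1/4}$ | $n^{-1/4}$ |
| $3/5$ | stratified, velocity | $n^{-1/5}$ | $n^{-5/22}$ |
| $9/10$ | nearly smooth | $n^{-1/20}$ | $n^{-5/28}$ |

Within model (1.1), the $2/3$-law is best checked with a quiet instrument. The closed-form estimator (2.3) then attains the optimal rate $n^{-3/10}\rho_*^{1/10}$. For the velocity exponent $\frac35$, the noisy instrument is better.

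Rounding is often modeled as additional white noise of variance $\frac1{12}$. That model predicts the rate $n^{-1/(4H+2)}$ for every $\rho$. For a quiet instrument, this is too pessimistic if $H<\frac12$ and too optimistic if $H>\frac12$.

## 4 Proof of Theorem 2.1

We write $\lesssim$ for inequalities up to constants that depend only on $\Theta$ and on a fixed number $A\ge1$, and $\|\cdot\|_p$ for $L^p$-norms. Put $\tau=\rho_*^{1/H}\in[\frac1n,1]$. For a window size $k$, put $\delta=k/n$ and $\theta=\delta/\tau$, so that
$$k\theta^{2H}=(k/k_*)^{2H+1}.\tag{4.1}$$

We only need lags $m\lesssim k_*$, for which $h=m/n\lesssim\tau\wedge n^{-1/3}$. Extend $X$ and $Z$ to all times, and let the sum defining $D_m$ run over all $s=i/n\in\mathbb Z/n$. This changes $D_m$ by $O(e^{-cn^{1/3}})$, which we ignore.

Let $p(x)=\mathbb P(x+\rho Z_1\ge0)$ and $q=p(1-p)$, and define
$$G_s(h)=\big(p(X_{s+h})-p(X_{s-h})\big)^2,\qquad F_s(h)=q(X_{s-h})+q(X_{s+h})+G_s(h).$$
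Given $X$, the bits at times $s-h$ and $s+h$ differ with probability $F_s(h)$. Hence
$$\overline D_m=\overline D(h)=\mathbb E[D_m\mid X]=\frac1n\sum_s\chi(s)F_s(h).$$
Our main object is
$$\Phi(h)=\overline D(h)/\sqrt{v(h)},\qquad v(h)=2\rho^2+\sigma^2(2h)^{2H}\asymp\rho_*^2.$$

We start with a Gaussian estimate that is also used in Section 5.

**Lemma 4.1.** *Let $V,\eta,\zeta$ be linear forms and $U$ a seminorm of a finite-dimensional centered Gaussian vector, with $0<\|V\|_2\lesssim1$ and $\|\eta\|_2,\|\zeta\|_2\le1$. Let $f(x,u)\ge0$ be measurable and nondecreasing in $u$. Suppose that its integral in $x$ over any unit interval is at most $b(u)$, where $b$ is a polynomial of degree at most $5$ with nonnegative coefficients. Then*
$$\mathbb E[(1+\eta^2\zeta^2)f(V,U)]\lesssim b(\|U\|_2)/\|V\|_2.$$

*Proof.* Regress the vector on $z=V/\|V\|_2$. This gives
$$U\le U'+|z|\,\|U\|_2,\qquad|\eta|\le|\eta'|+|z|,\qquad|\zeta|\le|\zeta'|+|z|,$$
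where $(U',\eta',\zeta')$ is independent of $z$. By the equivalence of Gaussian moments, $\|U'\|_p\lesssim\|U\|_2$ for each fixed $p$. The values of $V$ with $i-1\le|z|<i$ are covered by $O(i)$ unit intervals, and at these values the density of $V$ is at most $e^{-(i-1)^2/2}/\|V\|_2$. Replace $|z|$ by $i$, integrate out $V$, and sum over $i\ge1$. ∎

**Lemma 4.2.** *Let $d_s=|s|^H+\rho_*$. For $|s|\le2$, $\frac1n\le h\lesssim\tau$ and $j=1,2$,*
$$\mathbb E[q(X_s)]+\mathbb E[F_s(h)]\lesssim\rho_*/d_s,\qquad\mathbb E[G_s(h)^j]\lesssim(h/\tau)^{2Hj}\rho_*/d_s.$$

*Proof.* Let $U=\max_\pm|X_{s\pm h}-X_s|$ and $E=\exp(-(|X_s|-U)_+/\rho_*)$. Gaussian tail bounds give $q(X_s)+F_s(h)\lesssim E$. This also suffices for $G_s$ if $\rho<\rho_*$, because then $h\asymp\tau$. If $\rho=\rho_*$, the mean-value theorem gives $G_s(h)^j\lesssim(U/\rho_*)^{2j}E$. Now use $E\le1$ for $|s|\le\tau$, and Lemma 4.1 with $V=X_s$ otherwise. ∎

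Next, we describe how second moments depend on the lags. For $0<s<t\le1$, write $r=t-s$, $\ell=s\wedge r$ and
$$x=(h/\ell)^{2H},\qquad y=h/\ell.$$
Primes denote the same quantities for a lag $h'$ at time $t$. We treat $x$ and $y$ as independent complex variables. A function is called *regular* if it is holomorphic and bounded on a polydisc around $0$, with radius and bound depending only on $\Theta$. It may depend on $s,t,H,\sigma,\rho$, but not on $h,h'$.

**Lemma 4.3.** *For small $h/\ell$ and $h'/\ell$, the covariance matrix of*
$$W=\Big(\frac{X_s}{s^H},\ \frac{X_t-X_s}{r^H},\ \frac{X_{s\pm h}-X_s}{\ell^H},\ \frac{X_{t\pm h'}-X_t}{\ell^H}\Big)\in\mathbb R^6$$
*is a regular function of $(x,y,x',y')$. At the origin it equals $\operatorname{diag}(\Sigma_0,0)$, where the $2\times2$ matrix $\Sigma_0$ has eigenvalues $\asymp1$. Changing the sign of $y$ or $y'$ interchanges the corresponding pair of coordinates.*

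*Proof.* Take $\sigma=1$, $\alpha=\pm h$ and $\alpha'=\pm h'$. Then
$$\begin{aligned}
2\operatorname{Cov}(X_{s+\alpha}-X_s,X_s)&=[(s+\alpha)^{2H}-s^{2H}]-h^{2H},\\
2\operatorname{Cov}(X_{s+\alpha}-X_s,X_t-X_s)&=[r^{2H}-(r-\alpha)^{2H}]+h^{2H},\\
2\operatorname{Cov}(X_{t+\alpha'}-X_t,X_t-X_s)&=[(r+\alpha')^{2H}-r^{2H}]-h'^{2H},\\
2\operatorname{Cov}(X_{t+\alpha'}-X_t,X_s)&=[(t+\alpha')^{2H}-t^{2H}-(r+\alpha')^{2H}+r^{2H}],\\
2\operatorname{Cov}(X_{s+\alpha}-X_s,X_{t+\alpha'}-X_t)&=[(r+\alpha')^{2H}+(r-\alpha)^{2H}-r^{2H}-(r+\alpha'-\alpha)^{2H}].
\end{aligned}$$
The brackets are holomorphic for $|\alpha|,|\alpha'|<\ell/4$ and vanish at the origin. Up to constants, they are bounded by $\ell s^{2H-1}$, $\ell r^{2H-1}$, $\ell r^{2H-1}$, $\ell s^{2H-1}+\ell^{2H}$ and $\ell^2r^{2H-2}$, respectively. Each bound is dominated by the product of the two normalizing factors. The covariances within a pair are constant multiples of $x$ or $x'$.

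Finally, the correlation of $X_s$ and $X_t-X_s$ is continuous in $(s/r,H)$, is never $\pm1$, and tends to $0$ uniformly in $H$ as $s/r\to0$ or $\infty$. ∎

For distant times, the appropriate variables are $w=\sqrt{v(h)}/\ell^H$ and $z=y/w$.

**Lemma 4.4.** *If $h,h'\lesssim\tau$ and $\ell\ge C_0\tau$ with $C_0$ large enough, then*
$$\mathbb E[F_s(h)F_t(h')]=\frac{\sqrt{vv'}}{s^Hr^H}\,\Psi(w,z,w',z'),$$
*where $\Psi$ is regular and even in each variable.*

*Proof.* Let $M$ be the mean and $\sqrt v\,\xi$ the difference of the two unrounded noisy values at times $s\pm h$. The left-hand side is the probability that $|M|<\sqrt v|\xi|/2$ and $|M'|<\sqrt{v'}|\xi'|/2$. Let $\mathsf C$ be the covariance matrix and $\phi_{\mathsf C}$ the density of $(M/s^H,(M'-M)/r^H,\xi,\xi')$. Substituting $M=\lambda\sqrt v\xi$ and $M'=\lambda'\sqrt{v'}\xi'$ gives the formula with
$$\Psi=\int_{[-\frac12,\frac12]^2}\int_{\mathbb R^2}|\xi\xi'|\,\phi_{\mathsf C}\Big((\tfrac\ell s)^H\lambda w\xi,\ (\tfrac\ell r)^H(\lambda'w'\xi'-\lambda w\xi),\ \xi,\ \xi'\Big)\,d\xi\,d\xi'\,d\lambda\,d\lambda'.\tag{4.2}$$

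Put $\varrho=\rho/\ell^H$, which is small. Then $x=(w^2-2\varrho^2)/(4^H\sigma^2)$ and $y=wz$. By Lemma 4.3, the upper left $2\times2$ block of $\mathsf C$ is regular and even in $y,y'$. The covariances of $w\xi$ with the first two coordinates contain no noise term. They are odd in $y$ and hence divisible by $y=wz$. Similarly, $\operatorname{Cov}(w\xi,w'\xi')$ is divisible by $yy'$. Moreover, $\xi$ and $\xi'$ have variance one.

Thus $\mathsf C$ is regular in $(w,z,w',z')$, and it is close to $\operatorname{diag}(\Sigma_0,\mathrm{Id})$ on a small polydisc. There the integrand in (4.2) is holomorphic and bounded by $C|\xi\xi'|e^{-(\xi^2+\xi'^2)/4}$, so $\Psi$ is regular.

The matrix $\mathsf C$ is even in $w$, so a sign change of $w$ is undone by $\lambda\mapsto-\lambda$. A sign change of $z$ flips the off-diagonal entries involving $\xi$ and is undone by $(\lambda,\xi)\mapsto(-\lambda,-\xi)$. The same applies to $w',z'$. ∎

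For nearby times, we use the smoothing effect of the noise.

**Lemma 4.5.** *If $\rho=\rho_*$, $r\le2\tau$, and $h/\ell$, $h'/\ell$ are small, then*
$$\frac{\mathbb E[G_s(h)G_t(h')]}{\sqrt{vv'}}=\frac{(\ell/\tau)^{4H}}{\rho\,d_s}\,\widetilde\Psi(x,y,x',y'),$$
*where $\widetilde\Psi$ is regular and even in $y$ and in $y'$.*

*Proof.* Let $\overline X$ and $\Delta$ be the mean and the difference of $X_{s\pm h}$, and let $\varphi_\rho$ be the $N(0,\rho^2)$ density. Then
$$\mathbb E[G_s(h)G_t(h')]=\int_{[-\frac12,\frac12]^4}\mathbb E\Big[\Delta^2\Delta'^2\prod_{i=1}^4\varphi_\rho(V_i)\Big]d\lambda,$$
where $V_i=\overline X+\lambda_i\Delta$ for $i=1,2$ and $V_i=\overline X'+\lambda_i\Delta'$ for $i=3,4$.

Take independent standard normal variables $\zeta_i$, put $\widetilde V_i=V_i+\rho\zeta_i$, and define
$$T=\big(\widetilde V_1/d_s,\ (\widetilde V_2-\widetilde V_1)/\rho,\ (\widetilde V_3-\widetilde V_1)/\rho,\ (\widetilde V_4-\widetilde V_1)/\rho\big).$$
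The integrand is the density of $\widetilde V$ at $0$ multiplied by $\mathbb E[\Delta^2\Delta'^2\mid\widetilde V=0]$. It therefore equals
$$\frac{\ell^{4H}}{\rho^3d_s}\cdot\frac{C_{11}C_{22}+2C_{12}^2}{4\pi^2\sqrt{\det\operatorname{Cov}(T)}},$$
where $(C_{ij})$ is the conditional covariance matrix of $(\Delta,\Delta')/\ell^H$ given $T$.

Both $T$ and $(\Delta,\Delta')/\ell^H$ are linear in $(W,\zeta)$ with bounded coefficients. At the origin of the polydisc, the quadratic form of $\operatorname{Cov}(T)$ at $u\in\mathbb R^4$ is at least
$$u_2^2+u_3^2+u_4^2+(u_1\rho/d_s-u_2-u_3-u_4)^2+c\,u_1^2s^{2H}/d_s^2\gtrsim|u|^2.$$
Hence $(\det\operatorname{Cov}(T))^{-1/2}$ and the Schur complement $(C_{ij})$ are regular. So is $\rho/\sqrt v=(2+4^H\sigma^2(\ell/\tau)^{2H}x)^{-1/2}$. Evenness follows by changing the signs of $(\lambda_1,\lambda_2)$ or $(\lambda_3,\lambda_4)$. ∎

These expansions suggest cancelling powers $h^e$ with exponents in
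$$\mathcal E=\{2a+2bH:a,b\in\mathbb N_0\}.$$
Let $\frac1n\le\delta\le A\tau$. A *filter of order $R\in[0,4]$* is a functional $\mathcal Lf=\sum_j\gamma_jf(h_j)$ such that
$$h_j\in[\delta,A\delta]\cap\mathbb Z/n,\qquad\sum_j|\gamma_j|\le A,\qquad\mathcal L[h^e]=0\ \text{ for all }e\in\mathcal E\text{ with }e<R.$$
Suppose $f(x,y)$ is holomorphic on a fixed polydisc, even in $y$, and bounded by $B$. Expanding it into a power series and using Cauchy's estimates, we get
$$\big|\mathcal L\big[f((h/\ell)^{2H},h/\ell)\big]\big|\lesssim B(\delta/\ell)^R\tag{4.3}$$
for any $\ell>0$ such that $\delta/\ell$ is small enough. The following is the main estimate of this section.

**Proposition 4.6.** *Let $\mathfrak b=\theta^{4H+1}+\theta^{2R}+\theta^{2R}\int_{\theta\wedge1}^1u^{4H-2R}du$. Every filter of order $R$ satisfies*
$$\|\mathcal L\Phi\|_2^2\lesssim\tau^{1-H}\Big(\mathfrak b+\theta^{2R}\int_1^{1/\tau}u^{-H-2R}du\Big).$$

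*Proof.* Put $\Lambda_s=\mathcal L[F_s/\sqrt v]$. Using a smooth partition of unity, write $\chi=\sum_{0\le j\le1+1/\tau}\chi_j$, where $\chi_j\ge0$ is supported in $[(j-1)\tau,(j+1)\tau]\cap[0,1]$ and $|\chi_j^{(i)}|\lesssim\tau^{-i}$ for $i\le4$. Let $B_j=\frac1n\sum_s\chi_j(s)\Lambda_s$. We separate a bounded number of initial blocks and apply the Cauchy–Schwarz inequality to pairs of nearby blocks. This gives
$$\|\mathcal L\Phi\|_2^2\lesssim\sum_j\|B_j\|_2^2+\frac1{n^2}\sum_{0<s<t<1,\ \ell\ge C_0\tau}|\mathbb E[\Lambda_s\Lambda_t]|.\tag{4.4}$$
Fix a small $\theta_0\in(0,1)$. Note that $\theta<\theta_0$ implies $\tau>\frac1n$, and hence $\rho=\rho_*=\tau^H$.

*Distant times.* We claim that
$$|\mathcal L[z^{2a}w^{2b}]|\lesssim\theta^R\big(C(\tau/\ell)^{2-2H}\big)^a\big(C(\tau/\ell)^{2H}\big)^b.$$
For $\theta\ge\theta_0$, this follows from the sizes of $z$ and $w$. For $\theta<\theta_0$, write
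$$w^2=(\tau/\ell)^{2H}\tilde v,\qquad z^2=(\tau/\ell)^{2-2H}(h/\tau)^2/\tilde v,\qquad\tilde v=2+4^H\sigma^2(h/\tau)^{2H},$$
and apply (4.3) with $\tau$ in place of $\ell$.

In addition, $\mathcal L[w^{2b}]=0$ if $2bH<R$, since $w^{2b}$ is a polynomial of degree $b$ in $h^{2H}$. Applying $\mathcal L$ in both $h$ and $h'$ to the power series from Lemma 4.4, we obtain for large $C_0$
$$|\mathbb E[\Lambda_s\Lambda_t]|\lesssim\theta^{2R}s^{-H}r^{-H}\big((\tau/\ell)^{2R}+(\tau/\ell)^{4-4H}\big).$$
Sum first over the larger of $s$ and $r$. The second term in (4.4) is then bounded by a constant times
$$\theta^{2R}\tau^{1-H}\int_1^{1/\tau}(u^{-H-2R}+u^{3H-4})\,du.$$
This is of the required size because $3H-4<-1$.

*Single blocks.* It remains to show that
$$\|B_j\|_2^2\lesssim\tau^{2-2H}(1+j)^{-H}\,\mathfrak b,\tag{4.5}$$
since these bounds add up to $O(\tau^{1-H}\mathfrak b)$. On the $j$th block, $d_s\asymp\tau^H(1+j)^H$. If $\theta\ge\theta_0$, then (4.5) follows from Lemma 4.2, $F_s\le1$ and the Cauchy–Schwarz inequality.

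Let $\theta<\theta_0$. After shifting the summation index, the $q$-terms of $F_s$ contribute
$$\frac1n\sum_sq(X_s)\,\mathcal L\Big[\frac{\chi_j(s+h)+\chi_j(s-h)}{\sqrt{v(h)}}\Big].$$
The numerator equals $2\chi_j(s)+\chi_j''(s)h^2+O(\theta^4)$. By (4.3), the filtered expression is $O(\theta^R/\rho)$. It vanishes outside a neighborhood of the block of length $O(\tau)$. So this contribution satisfies (4.5), again by Lemma 4.2.

For the remaining part $\widetilde\Lambda_s=\mathcal L[G_s/\sqrt v]$, and for $s\le t$ in the block, we have
$$|\mathbb E[\widetilde\Lambda_s\widetilde\Lambda_t]|\lesssim\tau^{-2H}(1+j)^{-H}\times\begin{cases}\theta^{4H}&\text{if }\ell\le C_1\delta,\\(\ell/\tau)^{4H}(\delta/\ell)^{2R}&\text{if }\ell>C_1\delta,\end{cases}$$
with $C_1$ large. The first case follows from Lemma 4.2, and the second from Lemma 4.5 and two applications of (4.3). There are $O(n\tau)$ pairs for each value of $\ell\le2\tau$. Summing over them proves (4.5). ∎

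We record three consequences. Taking $R=0$, and then $R=2H$ along a dyadic chain of lags, we find $c>0$ such that for $\frac1n\le h\le h'\lesssim\tau$,
$$\|\Phi(h)\|_2\lesssim1,\qquad\|\Phi(h')-\Phi(h)\|_2\lesssim(h'/\tau)^{2H}\tau^c.\tag{4.6}$$
Multiplying by $\sqrt v$ gives
$$\|\overline D(h)\|_2\lesssim\rho_*,\qquad\|\overline D(h')-\overline D(h)\|_2\lesssim\rho_*(h'/\tau)^{2H}.\tag{4.7}$$
Finally, if $0\le\gamma\le2H+\frac12$ and $\mathcal L$ has order $\gamma+\epsilon$ for a fixed $\epsilon>0$, then
$$\|\mathcal L\Phi\|_2\lesssim\omega(\gamma):=\theta^\gamma\tau^{\gamma\wedge\frac{1-H}2},\tag{4.8}$$
with a constant that also depends on $\epsilon$. The function $\omega$ is decreasing up to constants, and
$$\omega(\gamma)\omega(\gamma')\le\omega(\gamma+\gamma'),\qquad\tau^{2H}\omega(2H+\tfrac12)=\delta^{2H}\omega(\tfrac12),\qquad\omega(\tfrac12)=(k/k_*)^{1/2}N^{-1/2}.\tag{4.9}$$

By compactness, it suffices to prove that $N^{1/2}(\widehat H_n-H)$ is tight along any sequence of sample sizes and parameters with $(H,\sigma,\rho)\to(H_\infty,\sigma_\infty,\rho_\infty)$. We fix such a sequence, and constants may now depend on it. Let $\overline S^k_j$ be defined like $S_j^k$, with $\overline D$ in place of $D$.

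**Lemma 4.7.** *If $k\asymp k_*$, then $\|\sum_jc_j(H)\overline S_j^k\|_1\lesssim\delta^{2H}N^{-1/2}$.*

*Proof.* Let $\mathcal E_0$ consist of the exponents $2a+2bH$ for which $2a+2bH_\infty\le2H_\infty+\frac12$. These are the numbers $2bH$ with $b\le1+1/(4H_\infty)$, together with $2$ if $H_\infty\ge\frac34$. Their limits are distinct, and $P_H(2^e)=0$ for all $e\in\mathcal E_0$. For some small $\epsilon>0$, all other exponents in $\mathcal E$ eventually exceed $2H+\frac12+2\epsilon$.

Let $\Pi(h)=\sum_{e\in\mathcal E_0}\beta_e(h/\delta)^e$ interpolate $\Phi$ at the points $2^i\delta$, $0\le i<|\mathcal E_0|$. The corresponding Vandermonde matrix has a bounded inverse. Thus $\beta_e$ is a filter of order $e$ applied to $\Phi$. Likewise, for grid points $h\in[\delta,2^{J+1}\delta]$, the error $\Phi(h)-\Pi(h)$ is a filter of order $2H+\frac12+\epsilon$ applied to $\Phi$. By (4.6), (4.8) and (4.9),
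$$\|\beta_e\|_2\lesssim\omega((e-\epsilon)_+),\qquad\|\overline D(h)^2-v(h)\Pi(h)^2\|_1\lesssim\delta^{2H}N^{-1/2}.$$

Now expand
$$v(h)\Pi(h)^2=\sum_{e,e'\in\mathcal E_0}\beta_e\beta_{e'}\Big(2\rho^2(h/\delta)^{e+e'}+\sigma^2(2\delta)^{2H}(h/\delta)^{e+e'+2H}\Big).$$
The map $f\mapsto\sum_jc_j(H)f(2^jh)$ annihilates every power whose exponent lies in $\mathcal E_0$. Any other exponent exceeds $2H+\frac12+2\epsilon$. By (4.9), its coefficient has $L^1$-norm $\lesssim\tau^{2H}\omega(2H+\frac12)$ for a term of the first kind and $\lesssim\delta^{2H}\omega(\frac12)$ for a term of the second kind. Both bounds are of order $\delta^{2H}N^{-1/2}$. Averaging over $m$ completes the proof. ∎

The next lemma shows why we average over lags.

**Lemma 4.8.** *For $k\lesssim k_*$, there is a random variable $\Xi^k$, not depending on $j$, such that for $0\le j\le J$,*
$$\|\Xi^k\|_1\lesssim\rho_*^{3/2}n^{-1/2},\qquad\|S_j^k-\overline S_j^k-\Xi^k\|_1\lesssim\frac{\rho_*^{3/2}}{\sqrt{nk}}=\frac{\rho_*^2}k\Big(\frac k{k_*}\Big)^{1/2}N^{-1/2}.$$

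*Proof.* Write $p_s=p(X_s)$ and $\tilde I_s=I_{ns}-p_s$. Given $X$, the $\tilde I_s$ are independent and centered, with variances $q(X_s)$. Expanding the square gives $D_m-\overline D_m=\Xi+\Xi'_m+\Xi''_m$, where
$$\begin{aligned}
\Xi&=\frac2n\sum_s\chi(s)(1-2p_s)\tilde I_s,\qquad\qquad\Xi''_m=-\frac2n\sum_s\chi(s)\tilde I_{s-h}\tilde I_{s+h},\\
\Xi'_m&=\frac1n\sum_s\big(\chi(s+h)+\chi(s-h)-2\chi(s)\big)(1-2p_s)\tilde I_s+\frac2n\sum_s\chi(s)(p_{s+h}-p_{s-h})(\tilde I_{s+h}-\tilde I_{s-h}).
\end{aligned}$$
For $m\asymp k$, Lemma 4.2 and (4.1) yield
$$\|\Xi\|_2^2+\|\Xi_m''\|_2^2\lesssim\rho_*/n,\qquad\|\Xi_m'\|_2^2\lesssim\theta^{2H}\rho_*/n\lesssim\rho_*/(nk).$$

Put $\Xi^k=2\overline D_k\Xi$. Then
$$D_m^2-\overline D_m^2-\Xi^k=(D_m-\overline D_m)^2+2(\overline D_m-\overline D_k)\Xi+2\overline D_m\Xi_m'+2\overline D_m\Xi_m''.$$
The first three terms satisfy the asserted bound by (4.7) and $k\lesssim n\rho_*$. The variables $\Xi_m''$ are conditionally orthogonal for different $m$. The average of the last term therefore has conditional second moment at most
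$$C\Big(k^{-2}\sum_{m=k}^{2k-1}\overline D_{2^jm}^2\Big)\Big(n^{-2}\sum_{|s|\le2}q(X_s)\Big).$$
By the Cauchy–Schwarz inequality, its $L^1$-norm is $\lesssim(\rho_*^2/k)^{1/2}(\rho_*/n)^{1/2}$. ∎

We also need the leading terms to be nondegenerate.

**Lemma 4.9.** *There are sequences $\Upsilon_n,\Upsilon'_n$, tight in $(0,\infty)$ and not depending on $A$, such that uniformly in grid points $\frac1n\le h\le Ak_*/n$,*
$$\frac{\overline D(h)^2}{v(h)}-\Upsilon_n\to0,\qquad\frac{\overline D(2h)^2-\overline D(h)^2}{v(2h)-v(h)}-\Upsilon_n'\to0\qquad\text{in }L^1.$$

*Proof.* Suppose first that $\rho_\infty>0$. Put $u=\sigma^2(2h)^{2H}$, $\Delta_s=X_{s+h}-X_{s-h}$ and
$$T_0=\frac2n\sum_s\chi(s)q(X_s),\qquad T_1=\frac1n\sum_s\chi(s)p'(X_s)^2.$$
Taylor expansions of $\chi$ and $p$ give
$$\overline D(h)=T_0+\frac1n\sum_s\chi(s)p'(X_s)^2\Delta_s^2+O_{L^2}(h^2+h^{3H}).$$
We have $\operatorname{Cov}(\Delta_s^2/u,\Delta_t^2/u)\lesssim1\wedge(h/|t-s|)^{4-4H}$. Freeze the weights on a fixed partition, and then let its mesh tend to $0$. This shows that $\overline D(h)=T_0+u(T_1+o_{L^2}(1))$. The variables $T_0,T_1$ are bounded and converge in law to positive limits. We can therefore take $\Upsilon_n=T_0^2/(2\rho^2)$ and $\Upsilon_n'=2T_0T_1$.

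If $\rho_\infty=0$, then $\tau\to0$, and both convergences follow from (4.6) with $\Upsilon_n=\Upsilon_n'=\Phi(1/n)^2$. To prove tightness, let $L^\epsilon=\int\chi(t)\varphi_\epsilon(X_t)dt$. Let $\mathcal J(\epsilon,\epsilon')$ be the integral against $\chi(s)\chi(t)\,ds\,dt$ of the density of $(X_s+\epsilon Z_1,X_t+\epsilon'Z_2)$ at the origin, under the limiting parameters. As $\epsilon,\epsilon'\downarrow0$, it increases to $\mathcal J(0,0)<\infty$.

By Lemma 4.2, the times $s\le C_0\tau$ contribute $O(\tau^{1-H})$ to $\Phi(1/n)$ in $L^2$, and the pairs with $r\le C_0\tau$ contribute $O(\tau^{1-H})$ to its second moment. For the other pairs, (4.2) and domination by $Cs^{-H}r^{-H}$ apply. The same substitution in one variable handles the mixed moment with $L^\epsilon$, with domination by $C_\epsilon s^{-H}$. Hence
$$\mathbb E[\Phi(\tfrac1n)^2]\to\tfrac2\pi\mathcal J(0,0),\qquad\mathbb E[\Phi(\tfrac1n)L^\epsilon]\to\sqrt{\tfrac2\pi}\,\mathcal J(0,\epsilon),\qquad\mathbb E[(L^\epsilon)^2]\to\mathcal J(\epsilon,\epsilon).$$
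It follows that $\lim_{\epsilon\to0}\limsup_n\|\Phi(\frac1n)-\sqrt{2/\pi}\,L^\epsilon\|_2=0$. So $\Phi(\frac1n)$ converges in law to $\sqrt{2/\pi}\int\chi\,dL$, where $L$ is the continuous local time at $0$ of $\sigma_\infty B^{H_\infty}$ (see [6]).

By self-similarity, $\mathbb P(L_t>0)$ does not depend on $t$, and it is positive because $\mathbb E[L_1]>0$. Thus $\{L_1>0\}$ agrees almost surely with the scale-invariant event $\{L_t>0\text{ for all }t>0\}$. The stationary Gaussian process $e^{-H_\infty t}B^{H_\infty}_{e^t}$ is ergodic, since its covariance tends to $0$. Therefore $L_1>0$ and $\int\chi\,dL>0$ almost surely. ∎

*Proof of Theorem 2.1.* Let $\bar u=\frac1k\sum_{m=k}^{2k-1}\sigma^2(2m/n)^{2H}\asymp\delta^{2H}$. For $k\asymp k_*$, Lemmas 4.8 and 4.9 give
$$S_0^k=(2\rho^2+\bar u)(\Upsilon_n+o_{\mathbb P}(1)),\qquad S_j^k-S_0^k=\bar u\,(4^{jH}-1)(\Upsilon_n'+o_{\mathbb P}(1)).\tag{4.10}$$

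We first show that $\hat k/k_*$ is tight in $(0,\infty)$. For the dyadic $k\in[Ak_*,2Ak_*)$, we have $k\bar u/(2\rho^2+\bar u)\ge cA$, with $c$ independent of $A$. By (4.10), this $k$ satisfies (2.2) with probability tending to one as $n\to\infty$ and then $A\to\infty$.

For $k\le k_*$, Lemma 4.8, (4.1) and (4.7) imply
$$\rho_*^{-2}\,\mathbb E\big[k|S_1^k-S_0^k|+|S_0^k-\overline D_1^2|\big]\lesssim(k/k_*)^{2H}+(k/k_*)^{1/2}.$$
The sum of these bounds over dyadic $k\le k_*/A$ tends to $0$ as $A\to\infty$. On the other hand, $\overline D_1^2/\rho_*^2$ is tight in $(0,\infty)$ by Lemma 4.9. So the probability that one of these $k$ satisfies (2.2) tends to $0$ in the same iterated limit.

Only boundedly many dyadic numbers lie in $[k_*/A,2Ak_*]$, so we may now assume that $k\asymp k_*$ is deterministic. By (4.10), $\widetilde H_n\to H_\infty$ in probability. Since $\sum_jc_j(\mathsf h)=0$, we also have
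$$\mathcal G_n(\mathsf h):=\frac1{\bar u\Upsilon_n'}\sum_jc_j(\mathsf h)S_j^k\ \overset{\mathbb P}\longrightarrow\ P_{\mathsf h}(4^{H_\infty})\qquad\text{in }C^1[0,1].$$
The limit has a simple zero at $\mathsf h=H_\infty$. With probability tending to one, $|\mathcal G_n'|$ is therefore bounded below on a fixed neighborhood of $H_\infty$, and $\widehat H_n$ is the unique zero of $\mathcal G_n$ there. Lemmas 4.7 and 4.8 show that $\mathcal G_n(H)=O_{\mathbb P}(N^{-1/2})$. The mean-value theorem finishes the proof. ∎

## 5 Proof of Theorems 2.2 and 2.3

Both theorems follow from one information inequality, which requires no smoothness of the noise distribution. We decompose the signal into scales and represent the score as a sum of local terms. At each scale, these terms can be projected onto the data independently.

Let $\bar l=\lceil\log_2n\rceil$. We may assume that $Y_i$ is observed for all $i\le2^{\bar l}$, since this can only increase total variation distances. An index $\lambda\in\{1,\dots,2^{\bar l}\}$ has *level* $l=l(\lambda)$ if it is an odd multiple of $2^l$. Define
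$$\psi_\lambda(t)=(1-2^{-l}|t-\lambda|)_+,\qquad\nu_\lambda(f)=f(\lambda)-\tfrac12\big(f(\lambda-2^l)+f(\lambda+2^l)\big),$$
except that $\nu_\lambda(f)=f(\lambda)-f(0)$ if $l=\bar l$. Then $\nu_\lambda(\psi_\mu)=\mathbf 1\{\lambda=\mu\}$. If $f(0)=0$, then $f(i)=\sum_\lambda\nu_\lambda(f)\psi_\lambda(i)$ for $1\le i\le2^{\bar l}$. By self-similarity, we can write
$$X_{i/n}=\sum_\lambda a_{l(\lambda)}\xi_\lambda\psi_\lambda(i),\qquad a_l=\sigma(2^l/n)^H,\qquad\xi_\lambda=2^{-lH}\nu_\lambda(B^H).$$

The first assertion below is a version of the classical norm equivalence for the Faber–Schauder system; compare [3].

**Lemma 5.1.** *The covariance matrix $\Gamma$ of $\xi$ has eigenvalues $\asymp1$, and $\|\partial_H\Gamma\|_{\mathrm{op}}\lesssim1$.*

*Proof.* For a real vector $x$, let $x^{(l)}$ be its restriction to level $l$, and put
$$f_l(\omega)=\sum_{l(\lambda)=l}x_\lambda\hat\nu_\lambda(\omega),\qquad g_l(\omega)=|\omega|\sum_{l(\lambda)=l}x_\lambda\hat\psi_\lambda(\omega).$$
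In the variable $u=2^l\omega$, these are a trigonometric polynomial with coefficients $x^{(l)}$, multiplied by $1-\cos u$ and by $2(1-\cos u)/|u|$, respectively. The exception is $f_{\bar l}$, which is a multiple of $e^{iu}-1$ and can be integrated directly. Splitting the integral into periods and using Parseval's identity, we get
$$\int|f_l|^2|\omega|^{2s-1}d\omega\lesssim2^{-2ls}|x^{(l)}|^2,$$
locally uniformly in $s\in(-1,0)$. The same bound holds for $g_l$ with $s\in(0,1)$. The Cauchy–Schwarz inequality with exponents $s\pm\epsilon$ then gives
$$\sum_{l,l'}2^{(l+l')s}\int|f_lf_{l'}||\omega|^{2s-1}d\omega\lesssim\sum_{l,l'}2^{-\epsilon|l-l'|}|x^{(l)}||x^{(l')}|\lesssim|x|^2,\tag{5.1}$$
and likewise for $g_l$.

By the spectral representation of $B^H$,
$$x^\top\Gamma x=C_H\sum_{l,l'}2^{-(l+l')H}\int f_l\overline{f_{l'}}\,|\omega|^{-2H-1}d\omega,$$
where $C_H$ is analytic in $H$ and positive on $(0,1)$. By (5.1), this expression is holomorphic and $O(|x|^2)$ on a complex neighborhood of $[H_-,H_+]$. This proves the upper bound on $\Gamma$ and, by Cauchy's estimate, the bound on $\partial_H\Gamma$.

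For the lower bound, apply $\sum_\lambda2^{-lH}x_\lambda\nu_\lambda$ to $\sum_\lambda2^{lH}x_\lambda\psi_\lambda$. The result is $|x|^2$. By Fourier inversion, the Cauchy–Schwarz inequality and (5.1) for $g_l$, it is also $\lesssim(x^\top\Gamma x)^{1/2}|x|$. ∎

Let $Q_x$ be the law of $\lfloor x+\rho Z_1\rfloor$, and let $\mathsf d(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_{\ell^2}$ be the Hellinger distance. Put
$$\Omega(x,u)=\sup\{\mathsf d(Q_y,Q_{y'}):y,y'\in[x-u,x+u]\}.$$
Fix $(H_0,\sigma_0)$ and a level $l_0$. We vary $H$ along the curve $\sigma(H)=\sigma_0(n/2^{l_0})^{H-H_0}$, which keeps $a_{l_0}$ constant. The noise is held fixed.

**Proposition 5.2.** *Suppose that $1\wedge2^l\Omega(x,u)^2\le f_l(x,u)$ for each $l$, where $f_l$ satisfies the assumptions of Lemma 4.1 with a polynomial $b_l$. As long as the parameters stay in $\Theta$, every set $E$ satisfies*
$$\Big|\frac d{dH}\mathbb P(Y\in E)\Big|\lesssim\sum_{l=0}^{\bar l}(1+|l-l_0|)\sqrt{N_l},\qquad N_l=n2^{-l}b_l(a_l).$$

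*Proof.* We first represent the derivative. Let
$$\mathsf A=\operatorname{diag}(a_{l(\lambda)}),\qquad\mathsf D=\operatorname{diag}\big((l(\lambda)-l_0)\log2\big),\qquad\mathsf M=\mathsf D\Gamma+\tfrac12\partial_H\Gamma.$$
The covariance matrix of $\mathsf A\xi$ has derivative $\mathsf A(\mathsf M+\mathsf M^\top)\mathsf A$. By Lemma 5.1, there is a constant $\kappa>0$ such that $\Gamma'=\Gamma-\kappa^2\mathrm{Id}$ has eigenvalues $\asymp1$. We may thus write $\xi=\xi'+\kappa\zeta$ with independent $\xi'\sim N(0,\Gamma')$ and $\zeta\sim N(0,\mathrm{Id})$. The vector $\eta=\mathsf M\Gamma'^{-1}\xi'$ satisfies
$$\mathbb E[\eta\xi'^\top]=\mathsf M,\qquad\|\eta_\lambda\|_2\lesssim1+|l(\lambda)-l_0|.$$
For a test function $f$, Gaussian differentiation and two integrations by parts give
$$\frac d{dH}\mathbb E[f(\mathsf A\xi)]=\sum_{\lambda,\mu}(\mathsf A\mathsf M\mathsf A)_{\lambda\mu}\,\mathbb E[\partial_\lambda\partial_\mu f(\mathsf A\xi)]=\frac1\kappa\,\mathbb E\Big[f(\mathsf A\xi)\sum_\lambda\eta_\lambda\zeta_\lambda\Big].$$
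The two outer expressions are integrals of $f$ against finite signed measures, so they agree for all bounded measurable $f$. In particular,
$$\frac d{dH}\mathbb P(Y\in E)=\frac1\kappa\sum_l\mathbb E\Big[\mathbf 1_E(Y)\sum_{l(\lambda)=l}\eta_\lambda\zeta_\lambda\Big].\tag{5.2}$$

Next, fix $l$, and let $\mathcal F_l$ be generated by $\xi'$ and by all $\zeta_\mu$ with $l(\mu)\ne l$. The sets $\mathcal I_\lambda=\{i\le2^{\bar l}:|i-\lambda|<2^l\}$ of level $l$ are disjoint. Given $\mathcal F_l$, the pairs $(\zeta_\lambda,(Y_i)_{i\in\mathcal I_\lambda})$ are therefore independent of each other and of the remaining observations. Hence the variables $\hat\zeta_\lambda=\mathbb E[\zeta_\lambda\mid\mathcal F_l,Y]$ are conditionally independent and centered given $\mathcal F_l$. Since $\eta$ is $\mathcal F_l$-measurable, the $l$th expectation in (5.2) is bounded in absolute value by
$$\Big\|\sum_{l(\lambda)=l}\eta_\lambda\hat\zeta_\lambda\Big\|_2=\Big(\sum_{l(\lambda)=l}\mathbb E[\eta_\lambda^2\hat\zeta_\lambda^2]\Big)^{1/2}.\tag{5.3}$$

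It remains to estimate a single term. Let $\pi_z$ be the probability mass function of $(Y_i)_{i\in\mathcal I_\lambda}$ given $\mathcal F_l$ and $\zeta_\lambda=z$. Let $\gamma$ be the standard normal law, $\bar\pi=\int\pi_z\,d\gamma$, and $\bar s=\int\sqrt{\pi_z}\,d\gamma\le\sqrt{\bar\pi}$. Since $\int z\,d\gamma=0$, we have pointwise
$$\Big(\int z\pi_z\,d\gamma\Big)^2=\Big(\int z(\sqrt{\pi_z}-\bar s)(\sqrt{\pi_z}+\bar s)\,d\gamma\Big)^2\le4\bar\pi\iint z^2(\sqrt{\pi_z}-\sqrt{\pi_{z'}})^2\,\gamma(dz)\gamma(dz').$$
Divide by $\bar\pi$ and sum over the possible observations. With an independent copy $\zeta'_\lambda$ of $\zeta_\lambda$, this yields
$$\mathbb E[\hat\zeta_\lambda^2\mid\mathcal F_l]\le4\,\mathbb E\big[\zeta_\lambda^2\,\mathsf d(\pi_{\zeta_\lambda},\pi_{\zeta'_\lambda})^2\mid\mathcal F_l\big].$$

The squared Hellinger distance is at most $2$ and is subadditive over products. Consequently, $\mathsf d(\pi_{\zeta_\lambda},\pi_{\zeta'_\lambda})^2\le2f_l(X_{\lambda/n},U)$, where
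$$U=\max_{i\in\mathcal I_\lambda}|X_{i/n}-X_{\lambda/n}|+\kappa a_l|\zeta_\lambda-\zeta_\lambda'|.$$
By self-similarity and stationarity of increments, $\|U\|_2\lesssim a_l$. Lemma 4.1 now gives
$$\mathbb E[\eta_\lambda^2\hat\zeta_\lambda^2]\lesssim(1+|l-l_0|)^2\,b_l(a_l)\,(\lambda/n)^{-H}.$$
Since $\sum_{l(\lambda)=l}(\lambda/n)^{-H}\lesssim n2^{-l}$, the claim follows from (5.2) and (5.3). ∎

Suppose the bound in Proposition 5.2 is $O(1/\epsilon_n)$ at $H_0$, where $\epsilon_n\log n\to0$. On $[H_0,H_0+\epsilon_n]$, the numbers $\sigma(H)$ and $a_l$ change only by factors $1+o(1)$, so the bound persists. Integrating over $[H_0,H_0+2c\epsilon_n]$ with small $c$ shows that $\epsilon_n$ is a lower rate. It therefore suffices to bound the sum at one parameter value, which we again denote by $(H,\sigma)$.

The next lemma expresses what all rounding instruments have in common: the curve $x\mapsto\sqrt{Q_x}$ has bounded length on each unit interval.

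**Lemma 5.3.** *If $\mathbb E[(\rho Z_1)^2]\lesssim1$, there is a nondecreasing function $g$ such that $\Omega(x,u)\le g(x+u)-g(x-u)$, and the integral of the right-hand side over any unit interval is $\lesssim u$.*

*Proof.* Let $m_j=\mathbb P(j\le\rho Z_1<j+1)$. For $x\in[0,1]$,
$$Q_x(j)=\mathbb P(j-x\le\rho Z_1<j)+\mathbb P(j\le\rho Z_1<j+1-x).$$
The two terms are monotone in $x$ and bounded by $m_{j-1}$ and $m_j$. Moreover, $\sqrt{Q_x(j)}$ is the Euclidean norm of the pair of their square roots. Its total variation on $[0,1]$ is thus at most $\sqrt{m_{j-1}}+\sqrt{m_j}$. The $\ell^2$-length of $x\mapsto\sqrt{Q_x}$ on $[0,1]$ is then at most
$$2\sum_j\sqrt{m_j}\lesssim\Big(\sum_j(1+j^2)m_j\Big)^{1/2}\lesssim1.$$
Let $g(x)$ be the signed length of the curve between $0$ and $x$, including jumps. Since $Q_{x+1}$ is a translate of $Q_x$, we have $g(x+1)-g(x)=g(1)$. The integral in question therefore equals $2u\,g(1)$. ∎

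*Proof of Theorem 2.3.* Since $1\wedge2^l\Omega^2\le1\wedge2^{l/2}\Omega$, Lemma 5.3 allows us to take either $b_l(u)=1$ or $b_l(u)=C2^{l/2}u$. Hence
$$N_l\lesssim\min\big(n2^{-l},\ n^{1-H}2^{l(H-1/2)}\big).$$

If $H<\frac12$, take $l_0=0$. The second bound decreases geometrically in $l$, so the sum in Proposition 5.2 is $O(n^{(1-H)/2})$. If $H=\frac12$, the same choice gives $O(n^{1/4}(\log n)^2)$.

If $H>\frac12$, choose $l_0$ with $2^{l_0}\asymp n^{2H/(2H+1)}$, where the two bounds meet. Their minimum decreases geometrically on both sides of $l_0$, so the sum is $O(n^{1/(4H+2)})$. ∎

*Proof of Theorem 2.2.* Take $l_0=\lfloor\log_2k_*\rfloor$, so that
$$2^{l_0}a_{l_0}^2\asymp\rho_*^2,\qquad n2^{-l_0}\rho_*\asymp N.$$
Let $d(x)$ be the distance from $x$ to $\mathbb Z$. For $\rho>0$, the Fisher information of $(Q_x)$ is $\rho^{-2}\mathbb E\big[\mathbb E[Z_1\mid\lfloor x+\rho Z_1\rfloor]^2\big]$. The observation is constant on the symmetric event $\{\rho|Z_1|<d(x)\}$, so this event contributes nothing to the inner expectation. The information is therefore at most
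$$\rho^{-2}\,\mathbb E\big[Z_1^2\,\mathbf 1\{\rho|Z_1|\ge d(x)\}\big]\lesssim\rho^{-2}e^{-2d(x)/\rho}.$$
Integrating its square root gives
$$\Omega(x,u)\lesssim\frac u\rho\,e^{-(d(x)-u)_+/\rho}.\tag{5.4}$$

Levels $l<l_0$ exist only if $\rho=\rho_*$. For these, we bound one factor $\Omega$ by $Cu/\rho$ and the other by Lemma 5.3. This gives $b_l(u)=C2^lu^2/\rho_*$ and
$$N_l\lesssim N\,2^{-2H(l_0-l)}.$$

For $l=l_0+j$ with $j\ge0$, put $w_j=2(1+j)\rho_*$. If $d(x)>u+w_j$, then (5.4) holds with $\rho_*$ in place of $\rho$. Indeed, $\rho\mapsto\rho^{-1}e^{-d/\rho}$ is increasing on $(0,d]$, and $\Omega(x,u)=0$ if $\rho=0$. We may thus take
$$f_l(x,u)=\begin{cases}1&\text{if }d(x)\le u+w_j,\\1\wedge C2^lu^2\rho_*^{-2}e^{-2(d(x)-u)/\rho_*}&\text{otherwise,}\end{cases}$$
with $b_l(u)=C\big(u+w_j+2^lu^2\rho_*^{-1}e^{-4j}\big)$. Since $a_l\lesssim2^{jH}\rho_*$ and $2^la_l^2\lesssim8^j\rho_*^2$, we obtain
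$$N_l\lesssim N(1+j)\,2^{-(1-H)j}.$$
The sum in Proposition 5.2 is therefore $O(N^{1/2})$. ∎

## References

[1] D. Chen, Y. Cheng, C. Chong, P. Gentine, W. Jia, B. Monier and S. Shen. Pre-averaging fractional processes contaminated by noise, with an application to turbulence. arXiv:2212.00867.

[2] C. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski. Statistical inference for rough volatility: Central limit theorems. arXiv:2210.01216.

[3] Z. Ciesielski, G. Kerkyacharian and B. Roynette. Quelques espaces fonctionnels associés à des processus gaussiens. *Studia Math.* 107, 1993.

[4] S. Delattre and J. Jacod. A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli* 3, 1997.

[5] A. Feuerverger, P. Hall and A. T. A. Wood. Estimation of fractal index and fractal dimension of a Gaussian process by counting the number of level crossings. *J. Time Ser. Anal.* 15, 1994.

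[6] D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.* 8, 1980.

[7] A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* 35, 2007.

[8] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 1993.

[9] P. E. Greenwood, L. M. Ward and W. Wefelmeyer. Statistical analysis of stochastic resonance in a simple setting. *Phys. Rev. E* 60, 1999.

[10] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Process. Appl.* 119, 2009.

[11] A. Jaramillo, I. Nourdin and G. Peccati. Approximation of fractional local times: Zero energy and derivatives. arXiv:1903.08683.

[12] Y. Li and P. A. Mykland. Are volatility estimators robust with respect to modeling assumptions? *Bernoulli* 13, 2007.

[13] M. Podolskij and M. Rosenbaum. Asymptotic behavior of local times related statistics for fractional Brownian motion. arXiv:1710.08208.

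[14] M. Rosenbaum. Integrated volatility and round-off error. *Bernoulli* 15, 2009.

[15] G. Szymanski. Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035.

[16] G. Szymanski and T. Takabatake. Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669.
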